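# Stochastic Finite Learning of Simple External Contextual Languages with Many Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple external contextual grammar exhibits each of its $s$ contexts in a derivation of one step. If the contexts are about equally probable, $O(s\log s)$ random examples exhibit them all. We ask whether polynomially many examples therefore suffice for stochastic finite learning, and show that they do not. Already in dimension one, over two letters, and with probabilities that agree up to a factor $1+o(1)$, every learner needs $2^{s^{1/3-o(1)}}$ examples. If one position is marked in each example, $O(s\log s)$ examples suffice for the same grammars. For exactly equal probabilities we prove a lower bound of order $s^{q-1}$ in dimension $q$.

## 1 Introduction

A learner that identifies a language in the limit [8] need not know when it has succeeded. In *stochastic finite* (SF) *learning*, due to Reischuk and Zeugmann [14] and Rossmanith and Zeugmann [15], the positive examples are random, and the learner has to stop with a grammar that is exactly correct with high probability. The number of examples it requests is then a natural measure of its cost.

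Case, Yoshinaka and Zeugmann [4] applied this model to two families of mildly context-sensitive languages. For the substitutable multiple context-free languages of [16], they showed that $\mu^{-1}\ln(1/\mu\delta)$ examples give confidence $1-\delta$. Their assumption, called $\mu$-*observability*, is that for each rule the most probable derivation using it yields a string of probability at least $\mu$. They also gave an SF learner for *simple external contextual grammars* (SECGs) with one context, and raised the problem of finding one for any fixed number of contexts.

Our question is how the cost grows with the number of contexts. A general grammar can hide a rule behind a long chain of nonterminals. An SECG cannot, since every context applies directly to the base. If its $s$ contexts are about equally probable, it is automatically $\mu$-observable with $\mu$ of order $1/s$. *Once all contexts have been observed many times, do the data determine the language?*

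Earlier work on SECGs [1, 2, 11] concerns identification in the limit and the time needed to compute hypotheses. Clark [5] gives a consistent estimator for probabilistic multiple context-free grammars that satisfy certain structural conditions. Neither line of work bounds the number of random examples needed for SECGs. The classical negative results do not decide our question either. Those of de la Higuera [7] concern characteristic sets and do not cover learners that use frequencies, while that of Kearns *et al.* [9] concerns running time, uses many states, and rests on a hardness assumption. We know of no earlier superpolynomial lower bound on the number of random examples for SECGs.

Section 3 observes that the answer is positive if the examples show where the contexts were attached. Section 4 contains the main result, that without this information the answer is negative even for linear context-free grammars with a single nonterminal. We construct two such grammars whose rules differ only in the position of the hole in one context. Their languages differ in infinitely many strings, but for suitable, almost equal rule probabilities their distributions are exponentially close. Section 5 treats exactly equal probabilities. All lower bounds are unconditional and hold for learners of unlimited computational power.

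## 2 Preliminaries

We write $\lambda$ for the empty string and $\Box$ for a hole. An SECG of *dimension* $q$ over $\Sigma$ consists of a *base* $\langle v_1,\dots,v_q\rangle$ with $v_i\in\Sigma^*$ and a finite set $C$ of *contexts* $\langle y_1\Box z_1,\dots,y_q\Box z_q\rangle$, where the strings $y_i,z_i\in\Sigma^*$ are not all empty. Applying this context to $\langle w_1,\dots,w_q\rangle$ gives $\langle y_1w_1z_1,\dots,y_qw_qz_q\rangle$.

A *derivation* is a finite sequence of contexts. Its *yield* is obtained by applying them in order to the base and concatenating the $q$ components. The *language* of the grammar is the set of all yields. We speak of a $(q,s)$-SECG if $|C|=s$.

**Definition 1.** A *probabilistic* SECG $H$ is an SECG with a map $\pi\colon C\to(0,1)$ such that $\sigma=1-\sum_{c\in C}\pi(c)$ is positive. The derivation $c_1,\dots,c_m$ has probability $\sigma\,\pi(c_1)\cdots\pi(c_m)$, and $\Pr_H(w)$ is the total probability of the derivations with yield $w$. We call $H$ $\varepsilon$-*balanced* if $\sigma=1/2$ and
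$$\frac{1-\varepsilon}{2|C|}\le\pi(c)\le\frac{1+\varepsilon}{2|C|}\qquad\text{for all }c\in C.$$

This is the distribution of [4] when an SECG is read as a multiple context-free grammar. We write $\mathrm L(H)$ for the language of $H$, and $\|H\|$ for the total length of its base and contexts. If $\varepsilon\le1/2$, every derivation of length at most one in an $\varepsilon$-balanced $(q,s)$-SECG has probability at least $1/(8s)$. Such a grammar is thus $1/(8s)$-observable in the sense of [4].

**Definition 2.** A learner, possibly randomized, SF *learns* a class of probabilistic grammars if the following holds for every $H$ in the class and every $\delta\in(0,1)$. Given $\delta$ and independent examples from $\Pr_H$ on request, with probability at least $1-\delta$ it stops and outputs a grammar for $\mathrm L(H)$. It learns the class *polynomially* (PSF) if, in addition, the expected number of examples is polynomial in $\|H\|/\delta$ and the running time is polynomial in the size of the data.

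For a real function on a countable set, or a polynomial regarded as its sequence of coefficients, $\|\cdot\|_1$ denotes the sum of the absolute values.

Our lower bounds use the standard two-point argument, which we recall for learners that decide for themselves when to stop. Suppose that $\mathrm L(H)\ne\mathrm L(H')$ and $\|\Pr_H-\Pr_{H'}\|_1\le\xi$. Take independent pairs $(X_i,X_i')$ with marginals $\Pr_H$ and $\Pr_{H'}$ such that $X_i\neq X_i'$ has probability at most $\xi$. Run a learner on both sequences with the same random bits, and let $\nu$ be the number of examples requested in the first run.

The event $\nu\ge i$ is independent of $(X_i,X_i')$. Hence $X_i\ne X_i'$ holds for some $i\le\nu$ with probability at most $\xi\,\mathrm E[\nu]$. Otherwise the two runs are identical and cannot both be correct. If each is correct with probability at least $1-\delta$, it follows that $\xi\,\mathrm E[\nu]\ge1-2\delta$. By symmetry we obtain the following.

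**Lemma 1.** *Let $\mathrm L(H)\neq\mathrm L(H')$ and $\|\Pr_H-\Pr_{H'}\|_1\le\xi$. A learner that is correct with probability at least $1-\delta$ on each of $H$ and $H'$ requests, on each of them, at least $(1-2\delta)/\xi$ examples in expectation.*

## 3 Learning from marked examples

We first identify the information that ordinary examples lack. Suppose that the contexts of a derivation compose to $\langle y_1\Box z_1,\dots,y_q\Box z_q\rangle$. The corresponding *marked example* is
$$y_1\mid v_1z_1\mid y_2\mid v_2z_2\mid\cdots\mid y_q\mid v_qz_q ,$$
where $\mid$ is a new symbol. In dimension one there is a single mark.

For marked examples the counting argument of [4, Section 3.3] applies. Assume that every derivation of length at most one has probability at least $\mu$. There are at most $1/\mu$ such derivations. Hence $\lceil\mu^{-1}\ln(1/\mu\delta)\rceil$ draws include them all with probability at least $1-\delta$.

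In that event the shortest example reveals the base. Deleting the base from each longer example gives a context, and the learner outputs the base with all these contexts. They include the contexts of the target, and each is a composition of contexts of the target. So the output generates the target language.

**Proposition 1.** *For $\varepsilon\le1/2$, the $\varepsilon$-balanced $(q,s)$-SECGs are SF learnable from $O(s\log(s/\delta))$ marked examples, in time linear in the data. The constants do not depend on $q$ or $\Sigma$.*

In dimension one the learner can often supply the mark itself. It can do so if the base occurs just once in each string of the language, or if all contexts have the form $\Box z$. Every grammar over one letter has the same distribution as a grammar of the latter kind. Hard instances therefore need two letters and contexts that act on both sides. The next section shows that this is enough.

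## 4 An exponential lower bound in dimension one

Throughout this section $\Sigma=\{a,b\}$, the base is $\lambda$, and $\sigma=1/2$. The construction depends on a sufficiently large integer $r$. All asymptotic notation refers to $r\to\infty$ and is uniform in the other indices.

### 4.1 Calculating with contexts

We use only contexts of the form $a^i\Box v$, and write such a context as $x^iv$. Applying $x^iv$ and then $x^jw$ amounts to applying
$$x^iv\cdot x^jw=x^{i+j}vw .$$
The formal sums of these monomials with absolutely summable real coefficients form a Banach algebra. Its unit is $1=\Box$, we have $\|XY\|_1\le\|X\|_1\|Y\|_1$, and $x$ commutes with every element.

Let $\Phi$ be the linear map that sends $x^iv$ to the string $a^iv$. We have $\Phi(X\cdot x^jw)=a^j\,\Phi(X)\,w$, and therefore
$$\|\Phi(X)\|_1\le\|X\|_1,\qquad \|\Phi(XY)\|_1\le\|\Phi(X)\|_1\,\|Y\|_1. \tag{1}$$

A grammar $H$ is described by $P=\sum_{c}\pi(c)\,c$, which has norm $1/2$. The series $T=\sum_{m\ge0}P^m=(1-P)^{-1}$ has norm $2$, and $\Pr_H=\frac12\Phi(T)$. If a second grammar $H'$ is described by $P'=P+\Delta$ and $T'=(1-P')^{-1}$, then $T'-T=T\Delta T'$. By (1),
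$$\|\Pr_{H'}-\Pr_H\|_1\le\|\Phi(T\Delta)\|_1. \tag{2}$$

We shall make the right-hand side small by two different cancellations. All contexts but one will come in long families whose probabilities are proportional to the coefficients of a polynomial $f(x)$. The perturbation $\Delta$ will have a factor $g(x)$ for which $fg$ is exponentially small. This disposes of every term of $T$ that involves one of the families. The remaining terms form a geometric series, which will cancel under $\Phi$ up to depth $r$.

### 4.2 Two polynomials with a small product

Polynomials with bounded coefficients that are exponentially small on an arc were studied by Borwein and Erdélyi [3]. They have been used for sample lower bounds in population recovery [6] and for mean-based trace reconstruction [10], and we borrow that idea. Here the coefficients of $f$ must all be close to $1$, and those of $g$ must be close to $0$ with one exception. We give a direct construction.

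Put
$$\ell=\lceil\ln r\rceil,\qquad J=\ell^2,\qquad \eta=\frac1{r\ell^8},\qquad n=r^2\ell^{11}.$$

*Choice of the arcs.* If $\theta$ is uniform on $[1/\ell,\pi]$ and $i$ is a nonzero integer, then
$$|\mathrm E\cos(i\theta)|=\frac{|\sin(i/\ell)|}{|i|(\pi-1/\ell)}\le\frac1\ell .$$
By Hoeffding's inequality, the average of $J$ independent copies of $\cos(i\theta)$ differs from its expectation by more than $\ell^{-1/4}$ with probability at most $2\exp(-\ell^{3/2}/2)=o(1/n)$. So we can fix $\theta_1,\dots,\theta_J\in[1/\ell,\pi]$ such that
$$\frac1J\sum_{j=1}^J\cos(i\theta_j)=o(1)\qquad\text{for all }0<|i|<n. \tag{3}$$
Let $\Omega$ be the list of the $2J$ numbers $\exp(\pm\sqrt{-1}\,\theta_j)$. Each $\omega\in\Omega$ satisfies $|1-\omega|\ge1/(2\ell)$. Define two subsets of the unit circle by
$$I=\{z:|1-\omega z|<\eta/4\text{ for some }\omega\in\Omega\},\qquad \Gamma=\{z:|1-z|\le1/(4\ell)\}.$$
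On $\Gamma$ we have $|1-\omega z|\ge1/(4\ell)$ for every $\omega\in\Omega$. In particular $I$ and $\Gamma$ are disjoint.

*A Laurent polynomial that is small outside $I$.* For the integer $K=16/\eta$ let
$$E(x)=\sum_iE_ix^i=\Bigl(\frac1{K^2}\sum_{i=0}^{K-1}x^i\sum_{j=0}^{K-1}x^{-j}\Bigr)^{r}.$$
Only exponents with $|i|<rK<n$ occur. On the unit circle $0\le E(z)\le1$. Since $E_i$ is the mean of $E(z)z^{-i}$ over the circle, $|E_i|\le E_0$. Together with $E(1)=1$ this gives $E_0\ge1/(2n)$. If $|z|=1$ and $|1-z|\ge\eta/4$, then
$$E(z)\le\Bigl(\frac{2}{K|1-z|}\Bigr)^{2r}\le4^{-r}.$$

Set
$$\tilde g(x)=\frac1{2JE_0}\sum_{\omega\in\Omega}E(\omega x).$$
Its coefficient of $x^i$ is $(E_i/E_0)\cdot J^{-1}\sum_j\cos(i\theta_j)$. This equals $1$ for $i=0$ and is $o(1)$ otherwise, by (3). On the unit circle,
$$|\tilde g|\le2n\ \text{ everywhere},\qquad|\tilde g|\le2n\,4^{-r}\ \text{ outside }I. \tag{4}$$

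*A polynomial that is small on $I$.* Let $\rho=1-\eta$ and
$$\varphi(z)=\frac{1-z}{1-\rho z}=1-\frac{\eta z}{1-\rho z},\qquad A(z)=\prod_{\omega\in\Omega}\varphi(\omega z)^r .$$
The product has $R=2Jr$ factors, and $R\eta=2\ell^{-6}$. The function $A$ is analytic for $|z|<1+\eta$, has real Taylor coefficients, and satisfies $A(0)=1$.

On the unit circle $|1-\rho z|^2=\eta^2+\rho|1-z|^2$, so
$$|\varphi(z)|\le\rho^{-1/2}\qquad\text{and}\qquad|\varphi(z)|\le|1-z|/\eta .$$
Any product of some of the $R$ factors thus has modulus at most $\rho^{-R/2}=1+O(\ell^{-6})\le2$ on the circle. This has three consequences.

* On $I$ at least $r$ factors have modulus at most $1/4$, so $|A|\le2\cdot4^{-r}$ there.
* By Parseval's identity, the mean of $|A-1|^2$ over the circle equals the mean of $|A|^2$ minus $1$, which is $O(\ell^{-6})$. Hence the mean of $|A-1|$ is $O(\ell^{-3})$.
* On $\Gamma$ we have $|1-\rho\omega z|\ge1/(8\ell)$. Thus $|\varphi(\omega z)-1|\le8\eta\ell$ and $|\varphi'(\omega z)|=\eta/|1-\rho\omega z|^2\le64\eta\ell^2$. Summing over the factors gives $|A(1)-1|=O(\ell^{-5})$, and $|A'|=O(\ell^{-4})$ on $\Gamma$.

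Consider
$$V(z)=\frac{A(z)-A(1)}{1-z}=\sum_{i\ge0}V_iz^i ,$$
which is also analytic for $|z|<1+\eta$. On $\Gamma$ the bound on $A'$ gives $|V|=O(\ell^{-4})$. On the rest of the circle $|V|\le4\ell\,(|A-1|+|A(1)-1|)$. So the mean of $|V|$ is $O(\ell^{-2})$, and every $V_i$ is $O(\ell^{-2})$.

On the circle $|z|=1+\eta/2$ we have $|1-\rho\omega z|\ge\eta/2$, whence $|\varphi(\omega z)|\le4$ and $|V|\le4^{R+1}/\eta$. As $n\eta=r\ell^3$ and $R=2r\ell^2$, Cauchy's estimate yields
$$\sum_{i\ge n}|V_i|\le4^{R+2}\eta^{-2}\exp(-n\eta/4)\le4^{-r}. \tag{5}$$

Now define
$$f(x)=\sum_{i=0}^{n-1}f_ix^i,\qquad f_i=A(1)+V_i+V_{n-1-i}=1+o(1).$$
By (5), at a point $z\ne1$ of the unit circle $f(z)$ differs by at most $2\cdot4^{-r}$ from
$$A(1)\frac{1-z^n}{1-z}+V(z)+z^{n-1}V(1/z)=\frac{A(z)-z^nA(1/z)}{1-z}.$$
For $z\in I$ we have $|A(1/z)|=|A(z)|\le2\cdot4^{-r}$ and $|1-z|\ge1/(4\ell)$. Therefore, on the unit circle,
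$$|f|\le2n\ \text{ everywhere},\qquad|f|\le(16\ell+2)4^{-r}\le2n\,4^{-r}\ \text{ on }I. \tag{6}$$

*The product.* By (4) and (6), $|f\tilde g|\le4n^24^{-r}$ on the whole circle. The same bound holds for each of its fewer than $3n$ coefficients, so $\|f\tilde g\|_1\le12n^34^{-r}$. Since $f$ has positive coefficients,
$$|\tilde g(1)|\,\|f\|_1=|f(1)\tilde g(1)|\le\|f\tilde g\|_1 ,$$
and in particular $\tilde g(1)=o(1)$. Finally put
$$g(x)=\frac{f_0}{1-\tilde g(1)}\bigl(\tilde g(x)-\tilde g(1)\bigr).$$
The scalar factor is $1+o(1)$, so $\|fg\|_1\le48n^34^{-r}\le2^{-r}$. We have proved the following.

**Lemma 2.** *For all sufficiently large $r$ and $n=r^2\lceil\ln r\rceil^{11}$, there are $f=\sum_{0\le i<n}f_ix^i$ and $g=\sum_{|i|<n}g_ix^i$ with real coefficients such that*

1. *$f_i=1+o(1)$ for $0\le i<n$;*
2. *$g_0=f_0$, $\;g_i=o(1)$ for $i\neq0$, and $g(1)=0$;*
3. *$\|fg\|_1\le2^{-r}$.*

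### 4.3 Two grammars that are hard to tell apart

Let $u=ab$, and let $B$ be the set of the $2r$ strings $bu^jb$ and $ubu^jb$ with $0\le j<r$. The grammar $H$ has contexts of three types:

I. $\Box u$;

II. $a^i\Box ub$ for $0\le i\le2n$ with $i\ne n$;

III. $a^i\Box v$ for $1\le i\le2n$ and $v\in B$.

Their number is $s=1+2n(2r+1)=r^{3+o(1)}$. Each has length $O(n)$, so $\|H\|\le r^{5+o(1)}$. To assign probabilities, put
$$N=(1+x^{n+1})\,ub+(x+x^{n+1})\sum_{v\in B}v,\qquad P=\beta\,(u+fN),$$
where $\beta>0$ is chosen so that $\|P\|_1=1/2$. The monomials of $u+fN$ are exactly the contexts above, and each has coefficient $1+o(1)$. Hence $\beta=(1+o(1))/(2s)$, and $H$ is $o(1)$-balanced.

The grammar $H'$ is described by $P'=P+\Delta$, where
$$U_r=\sum_{j=0}^{r-1}(\beta u)^j,\qquad Q=ub-x\,(1-\beta u)\,b\,U_r\,b,\qquad\Delta=\beta\,x^ng\,Q .$$
Note that $x^ng$ is a polynomial. Taking $g_i=0$ for $|i|\ge n$, the only possibly nonzero coefficients of $\Delta/\beta$ are as follows, where $0\le j<r$.

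| monomial | coefficient in $\Delta/\beta$ |
|---|---|
| $x^i\,ub$ | $g_{i-n}$ |
| $x^i\,bu^jb$ | $-\beta^j\,g_{i-n-1}$ |
| $x^i\,ubu^jb$ | $\beta^{j+1}g_{i-n-1}$ |

The monomial $x^nub$, which is absent from $P$, has coefficient $\beta f_0$ in $P'$. The monomial $x^{n+1}bb$ has coefficient $\beta f_0$ in $P$ and coefficient $0$ in $P'$. Every other monomial of $\Delta$ is a context of $H$, and its coefficient changes by $o(\beta)$. Since $g(1)=0$, the coefficients of $P'$ still sum to $1/2$.

Thus $H'$ is also an $o(1)$-balanced $(1,s)$-SECG. Its contexts are those of $H$, except that $a^{n+1}\Box bb$ has become $a^n\Box abb$.

*The languages differ.* For $m>r$ let $w_m=a^nu^mb$. In $H'$ this string is derived by applying $\Box u$ exactly $m-1$ times and then $a^n\Box ub$.

Suppose that $w_m$ had a derivation in $H$. The factor $bb$ occurs in $w_m$ only at the very end. Every context has a nonempty right part, and the right parts of types II and III end in $bb$. So all steps but the last are of type I. The last step is not of type I, since a power of $u$ does not contain $bb$. Hence $w_m=a^iu^kv$ for some $k\ge0$ and some context $a^i\Box v$ of type II or III. There are three cases.

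* If $v=ub$, counting the letters $b$ gives $k=m-1$. Then $i=n$, which type II excludes.
* If $v=ubu^jb$, or if $v=bu^jb$ and $k>0$, then $bb$ occurs before the end of $w_m$.
* If $v=bu^jb$ and $k=0$, then $w_m$ contains $j+2\le r+1$ letters $b$. But it contains $m+1>r+1$ of them.

Each case is impossible, so $w_m\in\mathrm L(H')\setminus\mathrm L(H)$ for all $m>r$.

*The distributions are close.* Let $U=(1-\beta u)^{-1}=\sum_{j\ge0}(\beta u)^j$. From $(1-\beta u)T=1+\beta fNT$ we get $T=U+\beta fUNT$. Since polynomials in $x$ commute with everything,
$$T\Delta=UQ\cdot\beta x^ng\;+\;\beta^2\,(x^nfg)\,UNTQ. \tag{7}$$

For the first term, $UQ=uUb-x\,bU_rb$. The map $\Phi$ turns the prefix $xb$ into $ab=u$, so
$$\Phi(UQ)=u\,(U-U_r)\,b .$$
This has norm $\beta^r/(1-\beta)\le2\cdot2^{-r}$. Moreover $\beta\|g\|_1=O(n/s)=o(1)$. By (1), the image under $\Phi$ of the first term of (7) has norm $o(2^{-r})$.

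For the second term we use $\|U\|_1\le2$, $\|N\|_1=4r+2$, $\|T\|_1=2$, $\|Q\|_1\le3$ and Lemma 2. Its norm is at most
$$12(4r+2)\beta^2\,2^{-r}=o(2^{-r}).$$
Now (2) gives $\|\Pr_H-\Pr_{H'}\|_1\le2^{-r}$. Since $r=s^{1/3-o(1)}$, Lemma 1 completes the proof of our main result.

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $r$, there are two $\varepsilon$-balanced $(1,s)$-SECGs $H,H'$ over $\{a,b\}$, with $s=r^{3+o(1)}$ and size at most $r^{5+o(1)}$, such that $\mathrm L(H')\setminus\mathrm L(H)$ is infinite and*
$$\|\Pr_H-\Pr_{H'}\|_1\le2^{-r}.$$
*Every SF learner for $\{H,H'\}$ requests in expectation at least*
$$(1-2\delta)\,2^{r}=(1-2\delta)\,2^{s^{1/3-o(1)}}$$
*examples.*

Adding empty components raises the dimension without changing the distributions. So the bound holds in every dimension.

**Corollary 1.** *Let $q\ge1$, $\varepsilon>0$ and $|\Sigma|\ge2$. The class of $\varepsilon$-balanced SECGs of dimension $q$ is not PSF learnable, even if the learner is told the number of contexts and may use any hypothesis space.*

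Since the two languages differ infinitely often, the proof of Lemma 1 also covers hypotheses that may be wrong on finitely many strings. Furthermore, both grammars are $\mu$-observable with $\mu=1/(8s)$. Without substitutability, the bound $\mu^{-1}\ln(1/\mu\delta)$ of [4] therefore cannot be replaced by any polynomial in $1/\mu$, $1/\delta$ and the size of the grammar, even for linear grammars with one nonterminal.

## 5 Equally probable contexts

The construction above uses the freedom to adjust the probabilities slightly. We now show that for exactly equal probabilities the dimension is an obstacle, although it plays no role in Proposition 1.

Let $k\ge1$, $q=k+1$ and $s\ge k+2^{k-1}$, and let the base be empty. Number the $2q$ strings $y_1,z_1,\dots,y_q,z_q$ of a context from $0$ to $2k+1$, and call these positions *slots*. Even slots will hold only the letter $a$, and odd slots only the letter $b$. We use the following contexts, in which all slots not mentioned are empty.

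* For $1\le j\le k$, the context $d_j$ has one $b$ in slot $2j-1$.
* For $t\in\{0,1\}^k$, the context $c_t$ has one $a$ in each even slot and, for each $j=1,\dots,k$, a further $a$ in slot $2j-2+2t_j$. It has $2k+1$ letters, of which $2j-t_j$ lie to the left of slot $2j-1$.
* There are $s-k-2^{k-1}$ padding contexts. They have distinct powers $a^i$ with $i>2k+1$ in slot $0$.

Let $H_0$ consist of all $d_j$, the padding contexts, and those $c_t$ for which $t$ has even parity. Define $H_1$ in the same way with odd parity. Every context has probability $1/(2s)$.

Apply one context $c_t$ of $H_0$ and each $d_j$ once. The yield has $2k+1$ letters $a$ and $k$ pairwise nonadjacent letters $b$. A derivation of it in $H_1$ would use no padding context and exactly one $c_{t'}$. The $k$ letters $b$ would come from different slots, so the $j$th would come from slot $2j-1$. Counting the letters $a$ to its left gives $t'_j=t_j$ for all $j$, which contradicts the parities. Hence $\mathrm L(H_0)\ne\mathrm L(H_1)$.

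Next consider a derivation that omits some $d_j$, and take the least such $j$. Slot $2j-1$ stays empty, so flipping $t_j$ in every $c_t$ of the derivation does not change the yield. This is a bijection between such derivations of $H_0$ and of $H_1$, and it preserves yields and probabilities. In either grammar, a union bound over the positions of $d_1,\dots,d_k$ shows that the remaining derivations have total probability at most
$$\sum_{m\ge k}2^{-m-1}\binom mk\frac{k!}{s^k}=\frac{k!}{s^k}.$$
Thus $\|\Pr_{H_0}-\Pr_{H_1}\|_1\le2\,k!/s^k$, and Lemma 1 applies.

**Theorem 2.** *Let $q\ge2$ and $s\ge q-1+2^{q-2}$. Every SF learner for the $0$-balanced $(q,s)$-SECGs over $\{a,b\}$ requests in expectation at least*
$$(1-2\delta)\,\frac{s^{q-1}}{2\,(q-1)!}$$
*examples on some target.*

For $s=q-1+2^{q-2}$ the grammars have size $O(s\log s)$, and for fixed $\delta<1/2$ the bound is $s^{(1-o(1))\log_2s}$.

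**Corollary 2.** *The class of $0$-balanced SECGs of arbitrary dimension over $\{a,b\}$ is not PSF learnable.*

## 6 Discussion

We have shown that observing every context of an SECG is far from enough to determine its language. In dimension one the obstacle is a single hidden position in each example. Revealing it lowers the cost from at least $2^{s^{1/3-o(1)}}$ to $O(s\log s)$ examples. The obstacle is not the length of the strings that separate the languages, since one membership query of length $r^{2+o(1)}$ distinguishes the two grammars of Theorem 1.

Case *et al.* [4] also ask whether a language with one context is determined by its two shortest strings and any third one. A known identity shows that it is not. The equality $(ab)^2a^2(baaba)^2=(ababaaba)^2$ belongs to a family found by Peltomäki and Whiteland [13]; see also [12]. So the $(2,1)$-SEC languages $\{(ab)^ma^m(baaba)^m\mid m\ge0\}$ and $\{(ababaaba)^m\mid m\ge0\}$ share their three shortest strings, while their fourth strings differ in the sixth letter.

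We leave two questions open. We have no upper bound matching Theorem 1, so the exponent $1/3$ may not be optimal. We also do not know whether the $0$-balanced SECGs of a fixed dimension $q$ can be learned from polynomially many examples. If they can, Theorem 2 shows that the degree of the polynomial in $s$ is at least $q-1$, and Theorem 1 shows that no such bound survives an arbitrarily small relative change of the probabilities.
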